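# How Far Learning-Rate Adjustment Can Go in Federated Learning: A Silver-Ratio Law for Predetermined Rates and Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devices in wireless federated learning (WFL) complete different numbers of local iterations per round. The FLARE framework compensates by giving slow devices larger learning rates, so that $\tau$ iterations stand in for $\bar\tau$. This paper determines how large a speed gap such an adjustment can close. We consider $L$-smooth convex losses in arbitrary dimension, exact gradients, the reference rate $1/L$, and nonnegative rates that are fixed in advance but may vary between iterations. For $0<\varepsilon\le1/4$, reproducing the update of $\bar\tau$ iterations within relative error $\varepsilon$ takes
$$\frac{\bar\tau}{(1+\varepsilon\bar\tau)^{\vartheta}}\quad\text{iterations},\qquad \vartheta=1-\frac1{\log_2(1+\sqrt2)}\approx0.2136,$$
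up to a factor polylogarithmic in $\varepsilon\bar\tau$. The upper bound shows that repeated silver-stepsize blocks follow the gradient descent trajectory with first-order accuracy. It extends to stochastic gradients with an explicit noise term, which is not claimed to be optimal. The lower bound covers every schedule of the above kind. For non-convex losses, no such schedule closes a speed gap larger than $2(1+\varepsilon)/(1-\varepsilon)$.

## I. Introduction

Federated learning (FL) trains a shared model on data held by edge devices. In FedAvg [2], each selected device performs several gradient iterations, and a base station (BS) averages the resulting updates. Wireless devices differ in processor speed and in the time they need to upload. Under a common deadline they complete different numbers of iterations, which biases the average toward the fast devices [4].

Xiao, Zhang, Ni and Wang [1] proposed FLARE to correct this imbalance. A device that can afford only $\tau$ of the intended $\bar\tau$ iterations multiplies its learning rate $\eta$ by $\bar\tau/\tau$. The remedy is attractive because it needs no additional model-sized memory or message.

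It is not known how far this idea can go. Theorem 1 of [1] bounds the mean squared error (MSE) of the substitution by $8\eta^2\bar\tau^2(g+\sigma^2)$, where $g$ bounds the squared gradient norm and $\sigma^2$ the variance. That bound does not depend on $\tau$, and it exceeds the squared length of the update being approximated. Linear scaling can also fail outright. For $f(w)=Lw^2/2$ and $\eta=1/L$, the reference run reaches $0$, while the scaled run returns $(1-\bar\tau/\tau)^\tau w_0$. Its relative error is at least one whenever $\bar\tau\ge2\tau$.

We therefore ask how few iterations suffice when a device may choose any sequence of learning rates.

### A. Related Work

Device heterogeneity has been addressed by proximal terms [3], by normalizing the uploaded updates [4], and by rates inversely proportional to the iteration count [1], [5]. These works bound the optimization error of particular algorithms. They do not determine the least computation with which one device can reproduce the update of another.

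For quadratic losses, cycles of varying step sizes are a classical way to follow a gradient flow beyond the usual stability limit [6], [7]. Their analysis rests on polynomials of a fixed matrix and does not cover general convex losses.

For convex minimization, Altschuler and Parrilo [8] showed that the silver stepsizes achieve the rate $O(\tau^{-p})$ with $p=\log_2(1+\sqrt2)$. Composition rules were developed in [9], [10], and repeated silver blocks of increasing length were used for anytime acceleration in [11]. Lower bounds for predetermined stepsizes were obtained by Ma and Chen [12] and strengthened in [13]. Ye and Liu reached the silver exponent [14], [15], and Jeong and Hong [16] obtained bounds that are sharp up to constants.

These results concern optimality gaps, gradient norms, or the distance to a minimizer. The BS, however, averages positions, and two points with almost equal local loss can be far apart. Consistent training needs a guarantee on the update vector itself.

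### B. Contribution and Organization

The contributions are as follows.

- We give an explicit schedule that reproduces $\bar\tau$ exact iterations on every smooth convex loss, within relative error $\varepsilon$, in $O(\bar\tau/(1+\varepsilon\bar\tau)^\vartheta)$ iterations. It requires $\eta L\le1$. We also bound its MSE under stochastic gradients.
- For $\eta L=1$ and $\varepsilon\le1/4$, we prove that no predetermined nonnegative schedule improves on this count by more than a polylogarithmic factor. This identifies the exponents of both $\bar\tau$ and $\varepsilon$.
- For $\eta L=1$, we show that rescaling the uploaded update does not change these exponents when $\varepsilon\le1/9$, and that non-convex losses permit only a constant saving.
- For convex losses, we bound the deviation of the global model from FedAvg with equally fast devices, under any fixed sequence of device selections.

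Several tools come from earlier work. Without noise, Lemma 1 is a form of the primitive-schedule inequality of [10], [11]. The comparison of interpolated trajectories follows [17]. Lemmas 2 and 3 follow the strategy of [12]–[14]: selected long steps trigger a chain of components, and the resulting products are estimated recursively. We claim no novelty for these devices, and prove the versions we need. The new steps are the first-order accuracy of silver blocks, their stochastic extension, and the conversion of an accuracy requirement into a bound on the number of long steps at every scale.

Section II describes the model. Section III presents the schedule and its error analysis. Section IV gives the lower bounds, and Section V concludes.

*Notation:* Throughout,
$$\rho=1+\sqrt2,\qquad p=\log_2\rho,\qquad \vartheta=1-1/p,\qquad \nu=\log_\rho(1+\rho^2)\approx2.18.$$
Note that $\rho^2=2\rho+1$. The letter $C$ denotes an absolute constant that may change between occurrences, $\partial$ is the convex subdifferential, and $(x)_+=\max\{x,0\}$.

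## II. System Model

### A. Federated Learning Model

In round $r$, the BS selects a set $\mathcal M_r$ of $M_r$ devices and broadcasts the model $w_r$ with a target iteration count $\bar\tau_r$. Each selected device uploads an update $\Delta_{r,i}$, and the BS sets
$$w_{r+1}=w_r+\frac{\eta_{\rm g}}{M_r}\sum_{i\in\mathcal M_r}\Delta_{r,i}.\tag{1}$$

Fix one device and one round, and drop their indices. The *reference run* on the local loss $f$ is
$$y_0=w,\qquad y_j=y_{j-1}-\eta\nabla f(y_{j-1}),\qquad j=1,\dots,\bar\tau.$$
A *schedule* is a vector $\mathbf h\in[0,\infty)^\tau$ chosen independently of $f$ and $w$. The device runs
$$x_0=w,\qquad x_j=x_{j-1}-\eta h_j\big(\nabla f(x_{j-1})+\xi_j\big),\qquad j=1,\dots,\tau,$$
and uploads $x_\tau-w$. FLARE is the choice $h_j=\bar\tau/\tau$.

**Assumption 1.** The loss $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $\eta L\le1$.

**Assumption 2.** Conditionally on the past, $\mathbb E\xi_j=0$ and $\mathbb E\|\xi_j\|^2\le\sigma^2$.

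### B. Consistency and Computation Latency

A schedule is *$\varepsilon$-consistent* if, with exact gradients,
$$\|x_\tau-y_{\bar\tau}\|\le\varepsilon\|y_{\bar\tau}-w\|\tag{2}$$
for every dimension $d$, every convex $L$-smooth $f$, and every $w$. Let $\tau^*(\varepsilon)$ be the least length of such a schedule.

Computation latency is proportional to the iteration count. Thus $\bar\tau/\tau^*(\varepsilon)$ is the largest speed gap that predetermined learning rates can close at accuracy $\varepsilon$.

## III. Consistent Training with Adjusted Learning Rates

### A. Overview of the Schedule

Let $\mathbf s_0=(1)$. Form $\mathbf s_{k+1}$ by concatenating two copies of $\mathbf s_k$ and adding $\rho^{k-1}$ to the last entry of the first copy. For example,
$$\mathbf s_1=(\sqrt2,1),\qquad \mathbf s_2=(\sqrt2,2,\sqrt2,1).$$
The block $\mathbf s_k$ is the silver schedule of [8] followed by a unit step. It has $2^k$ entries, and they sum to $\rho^k$.

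For an integer $n\le\bar\tau$, the schedule $\mathbf h^{(n)}$ runs $n$ copies of $\mathbf s_0$, then $n$ copies of $\mathbf s_1$, and so on. It stops before the first block that would make the sum of all entries exceed $\bar\tau$.

### B. Approximation Error Analysis

Replacing $f$ by $\eta f$ and $\sigma$ by $\eta\sigma$, we may take $\eta=1$ and $f$ to be $1$-smooth. Define the closed convex function
$$\Phi(x)=\sup_u\Big\{f(u)+\langle\nabla f(u),x-u\rangle+\tfrac12\|\nabla f(u)\|^2\Big\}.$$
The standard inequality $f(u')\ge f(u)+\langle\nabla f(u),u'-u\rangle+\frac12\|\nabla f(u')-\nabla f(u)\|^2$ shows that, at $X=u-\nabla f(u)$, the supremum is attained by $u$. Hence
$$\Phi(X)=f(u)-\tfrac12\|\nabla f(u)\|^2,\qquad \nabla f(u)\in\partial\Phi(X).\tag{3}$$
A unit step is therefore a proximal step for $\Phi$. A silver block behaves like a long, inexact proximal step.

**Lemma 1.** *In this normalization, run $\mathbf s_k$ from a point $x$. Let $u$ be its last query point, and put $g=\nabla f(u)$, $X=u-g$ and $A=\rho^k$. Under Assumptions 1 and 2, for every fixed $z$,*
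$$\mathbb E\big[\|X-z\|^2+2A\Phi(X)+A^2\|g\|^2\big]\le\|x-z\|^2+2A\Phi(z)+N_k,\tag{4}$$
*where $N_k\le CA^\nu\sigma^2$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *There is an absolute constant $n_0$ such that, for $n_0\le n\le\bar\tau$, the schedule $\mathbf h^{(n)}$ has length $\tau\le4n(\bar\tau/n)^{1/p}$ and, under Assumptions 1 and 2,*
$$\mathbb E\|x_\tau-y_{\bar\tau}\|^2\le C\left[\frac{\|y_{\bar\tau}-w\|^2}{n^2}+n\Big(\frac{\bar\tau}{n}\Big)^{\nu}\eta^2\sigma^2\right].\tag{5}$$

*Proof:* See Appendix B. ∎

The first term in (5) is relative to the actual update. It needs no gradient bound, no strong convexity and no minimizer. The main step of the proof, inequality (14), shows that the inexactness of successive blocks telescopes. This is what yields the relative error $O(1/n)$.

### C. Consistency of the Global Model

Let $G_{r,i}(w)$ be the result of $\bar\tau_r$ exact iterations of device $i$ from $w$. Let $\bar w_r$ follow (1) with the updates $G_{r,i}(\bar w_r)-\bar w_r$, starting from $\bar w_1=w_1$. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

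**Corollary 1.** *Suppose that Assumptions 1 and 2 hold for all devices and that $0<\eta_{\rm g}\le1$. Fix any selected sets and any parameters $n_0\le n_{r,i}\le\bar\tau_r$, and let the devices use $\mathbf h^{(n_{r,i})}$. Then*
$$\|w_{R+1}-\bar w_{R+1}\|_{L^2}\le C\sum_{r=1}^R\frac{\eta_{\rm g}}{M_r}\sum_{i\in\mathcal M_r}\left[\frac{\|G_{r,i}(w_r)-w_r\|_{L^2}}{n_{r,i}}+\eta\sigma\sqrt{n_{r,i}}\Big(\frac{\bar\tau_r}{n_{r,i}}\Big)^{\nu/2}\right].$$

*Proof:* The reference round map is a convex combination of the identity and the nonexpansive maps $G_{r,i}$, so it is nonexpansive. Apply Theorem 1 conditionally on $w_r$, use Minkowski's inequality, and sum over the rounds. ∎

**Remark 1:** Corollary 1 controls the error caused by unequal computing power. Any bias that FedAvg itself incurs from non-i.i.d. data or unbalanced selection remains.

## IV. Limits of Learning-Rate Adjustment

### A. Amplification by Long Steps

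Put $T=\eta L\bar\tau$. In this section we normalize $L=1$ and absorb $\eta$ into the schedule, so that $h_j$ is the actual rate of iteration $j$.

A long step can overshoot into a region that the reference run never visits, and later long steps can amplify the overshoot. Consistency limits the total amplification.

**Lemma 2.** *Let $\eta L\le1$, let $\mathbf h$ be $\varepsilon$-consistent, and let $0<\mu\le\delta\le1/10$. Select any $k\ge1$ entries $H_1,\dots,H_k>1$ of $\mathbf h$, in order. Let $s_i$ be the sum of the entries strictly between $H_{i-1}$ and $H_i$. Then*
$$(H_1-1)\prod_{i=2}^k\frac{(1-2\delta)(H_i-1)}{(1+\delta)s_i+\mu H_i+e^{3/\delta}/\mu}\le\varepsilon T.\tag{6}$$

*Proof:* See Appendix C. ∎

To choose the entries, consider a row of $N$ unit cells with separators of lengths $b_1,\dots,b_{N-1}\ge0$ between them. Deleting a set $\mathcal S$ of separators leaves pieces of lengths $\ell_0,\dots,\ell_{|\mathcal S|}$. For $\lambda\ge1$, define
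$$\Pi(\mathcal S)=\prod_{j=0}^{|\mathcal S|}\ell_j\prod_{i\in\mathcal S}\frac{\lambda}{b_i},$$
with the value $+\infty$ if a deleted separator has length zero.

**Lemma 3.** *For all separator lengths, $\min_{\mathcal S}\Pi(\mathcal S)\le N^{p+\log_2\lambda}$.*

*Proof:* See Appendix D. ∎

### B. The Minimum Number of Local Iterations

**Theorem 2.** *Let $\eta L\le1$ and $0<\varepsilon\le1/4$. Every $\varepsilon$-consistent schedule has length*
$$\tau\ge\frac{T}{C(1+\varepsilon T)^\vartheta\ln^C(e+\varepsilon T)},\qquad T=\eta L\bar\tau.$$

*Proof:* See Appendix E. ∎

**Theorem 3.** *For $\eta L=1$, every $\bar\tau\ge1$ and $0<\varepsilon\le1/4$,*
$$\frac{\bar\tau}{C(1+\varepsilon\bar\tau)^\vartheta\ln^C(e+\varepsilon\bar\tau)}\le\tau^*(\varepsilon)\le\frac{C\,\bar\tau}{(1+\varepsilon\bar\tau)^\vartheta}.$$

*Proof:* The lower bound is Theorem 2. For the upper bound, take $n=\lceil C'/\varepsilon\rceil$ with a large absolute constant $C'$. If $n\le\bar\tau$, apply Theorem 1 with $\sigma=0$. Otherwise $\varepsilon\bar\tau\le C'+1$, and the reference schedule itself suffices. ∎

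**Remark 2:** For $\varepsilon\ge1/\bar\tau$, the answer is $\bar\tau^{1/p}\varepsilon^{-\vartheta}\approx\bar\tau^{0.786}\varepsilon^{-0.214}$, up to logarithms. A consistent schedule also minimizes strongly convex losses with condition number about $\bar\tau/\ln(1/\varepsilon)$ to accuracy $O(\varepsilon)$. The bounds of [15], [16] thus account for the exponent of $\bar\tau$, but this reduction gives only a logarithmic dependence on $1/\varepsilon$. Theorem 2 shows that the dependence is polynomial.

### C. Rescaled Uploads and Non-Convex Losses

A device could also upload $\omega(x_\tau-w)$ for a predetermined scalar $\omega$. This covers device-specific global learning rates and normalizations of the kind used in [4].

**Corollary 2.** *Let $\eta L=1$ and $0<\varepsilon\le1/9$. Suppose that (2) holds for all convex $L$-smooth losses with $w+\omega(x_\tau-w)$ in place of $x_\tau$. Then $\tau\ge\min\{\bar\tau/4,\ \tau^*(9\varepsilon/4)\}$.*

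**Theorem 4.** *Let $\eta L=1$ and $0<\varepsilon<1$. Suppose that a schedule satisfies (2) for all one-dimensional $L$-smooth losses with bounded gradient, convex or not. Then $\tau\ge\frac{1-\varepsilon}{2(1+\varepsilon)}\bar\tau$.*

*Proof of both statements:* See Appendix F. ∎

## V. Conclusion

For smooth convex losses, exact gradients and the reference rate $1/L$, predetermined nonnegative learning rates close a speed gap of order $(1+\varepsilon\bar\tau)^\vartheta$ at relative accuracy $\varepsilon\le1/4$. They cannot do better by more than a polylogarithmic factor. Linear scaling fails at a gap of two, and without convexity every such schedule is limited to a constant gap.

We have not removed the polylogarithmic factor or shown that the noise term in (5) is optimal. The lower bounds do not cover negative, randomized or gradient-dependent rates. The constants have not been optimized, and those in Theorem 2 are large.

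## Appendix A: Proof of Lemma 1

All iterates are square integrable, so the values of $\Phi$ in (3) are integrable.

We first record two consequences of (4). Suppose that the block starts at $x$ plus a zero-mean perturbation of second moment at most $s^2$. Averaging shows that (4) holds with $N'=N_k+s^2$ in place of $N_k$. Taking $z=\mathbb EX$ and using Jensen's inequality then gives
$$A^2\,\mathbb E\|g\|^2\le\mathbb E\|x-X\|^2+N'.\tag{7}$$

We argue by induction on $k$. For $k=0$, we have $x=X+g$ with $g\in\partial\Phi(X)$. Expanding $\|x-z\|^2$ gives (4) with $N_0=0$.

For the inductive step, let $A=\rho^k$ and $b=A/\rho$. Let $(X_1,g_1)$ and $(X_2,g_2)$ be the pairs associated with the two copies of $\mathbf s_k$. Conditionally on the last query point of the first copy and its past, the second copy starts at $\bar x=X_1-bg_1$ plus a zero-mean perturbation. We may take $N'=N_k+(1+b)^2\sigma^2$.

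Put $d=X_1-X_2$ and $\Delta=\Phi(X_1)-\Phi(X_2)$, so that $\Delta\le\langle g_1,d\rangle$. The inequalities below hold in expectation. For the second copy, (4) at $z=X_1$ and (7) give
$$\|d\|^2+A^2\|g_2\|^2\le b^2\|g_1\|^2+2A\Delta+N',$$
$$A^2\|g_2\|^2\le\|d-bg_1\|^2+N'\le\|d\|^2-2b\Delta+b^2\|g_1\|^2+N'.$$
Adding them yields
$$(A-b)\Delta\ge A^2\|g_2\|^2-b^2\|g_1\|^2-N'.\tag{8}$$

Since $g_1\in\partial\Phi(X_1)$,
$$\|\bar x-z\|^2\le\|X_1-z\|^2+2b\big(\Phi(z)-\Phi(X_1)\big)+b^2\|g_1\|^2.$$
Add this to (4) for both copies, and use $2A+b=\rho A$:
$$\|X_2-z\|^2+2\rho A\Phi(X_2)+2(A+b)\Delta+(A^2-b^2)\|g_1\|^2+A^2\|g_2\|^2\le\|x-z\|^2+2\rho A\Phi(z)+N_k+N'.$$

Now insert (8), using $A+b=\rho(A-b)$. The coefficient of $\|g_1\|^2$ becomes $A^2-\rho^2b^2=0$, and that of $\|g_2\|^2$ becomes $\rho^2A^2$. This proves (4) at level $k+1$ with
$$N_{k+1}=N_k+\rho^2N'=(1+\rho^2)N_k+\rho^2(1+\rho^{k-1})^2\sigma^2.$$
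Consequently $N_k\le C(1+\rho^2)^k\sigma^2=C\rho^{k\nu}\sigma^2$. ∎

## Appendix B: Proof of Theorem 1

We use the normalization of Section III-B and take $n_0\ge3$. In this appendix, inner products, squared norms and values of $\Phi$ at random vectors include an expectation.

Number the blocks $m=1,\dots,B$. Let $a_m$ be the sum of the entries of block $m$, and let $t_m=a_1+\dots+a_m$. By construction,
$$\frac{a_m}{a_{m-1}}\in\{1,\rho\},\qquad t_m\le2na_m,\qquad a_m\le\frac{\rho\,t_{m-1}}n\ \ (m\ge n).\tag{9}$$
The last bound also holds for the first omitted block. The top level $k$ satisfies $\rho^k\le\rho\bar\tau/n$, so $\tau\le n2^{k+1}\le4n(\bar\tau/n)^{1/p}$.

Let $(X_m,g_m)$ be the pair of Lemma 1 for block $m$, and let $X_0=w$. Define
$$v_m=\frac{X_{m-1}-X_m}{a_m},\qquad \gamma_m=\|g_m\|^2,\qquad \Phi_m=\Phi(X_m).$$
For a block of level $k$, put $K_m=N_k+\sigma^2$ and $\kappa_m=K_m/a_m^2$. Then $K:=\sum_mK_m\le Cn(\bar\tau/n)^\nu\sigma^2$.

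Block $m$ starts at $X_{m-1}$ plus a zero-mean perturbation of second moment at most $\sigma^2$. For $z$ deterministic, or equal to $X_j$ with $1\le j<m$, (4) and (7) give
$$\|X_m-z\|^2+2a_m\Phi_m+a_m^2\gamma_m\le\|X_{m-1}-z\|^2+2a_m\Phi(z)+K_m,\tag{10}$$
$$\gamma_m\le\|v_m\|^2+\kappa_m.\tag{11}$$

**Step 1: One block.** Let $m\ge2$ and take $z=X_{m-1}$ in (10). Combining the result with (11), and separately with $\Phi_{m-1}-\Phi_m\le a_m\langle g_{m-1},v_m\rangle$, gives
$$\Phi_{m-1}-\Phi_m\ge a_m(\gamma_m-\kappa_m),\qquad \|v_m-g_{m-1}\|^2\le\delta_m:=\gamma_{m-1}-\gamma_m+\kappa_m.\tag{12}$$
In particular, $\delta_m\ge0$.

Next, sum (10) over $m$ with $z=\mathbb EX_B$, for which $\Phi(z)\le\Phi_B$. Use (12) and the identity
$$\sum_ma_m(\Phi_m-\Phi_B)=\sum_{m\ge2}t_{m-1}(\Phi_{m-1}-\Phi_m).$$
Since $2t_{m-1}a_m+a_m^2=t_m^2-t_{m-1}^2$, we obtain
$$\sum_m(t_m^2-t_{m-1}^2)\gamma_m\le\|X_B-w\|^2+(4n+1)K.\tag{13}$$

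The same argument applies to the reference run, which consists of noiseless blocks of level zero. Write $q_j=y_{j-1}-y_j$ and $D=\|y_{\bar\tau}-w\|$. Then $\|q_j\|$ is nonincreasing and $\sum_j(2j-1)\|q_j\|^2\le D^2$. Hence $\|q_j\|\le D/j$.

**Step 2: Two blocks.** For $m\ge3$, put $\omega_m=\delta_{m-1}+\delta_m+\kappa_{m-1}+\kappa_m$. We claim that
$$\|v_m\|^2-\gamma_m\le C\omega_m.\tag{14}$$
Abbreviate
$$g=g_{m-2},\quad a=a_m,\quad a'=a_{m-1},\quad \zeta=v_m-g,\quad \zeta'=v_{m-1}-g,\quad d=X_{m-2}-X_m.$$
By (12), $\|\zeta'\|^2\le\omega_m$, and both $\gamma_{m-1}$ and $\gamma_m$ are at least $\|g\|^2-\omega_m$. Convexity gives $\Phi_{m-2}-\Phi_m\le\langle g,d\rangle$.

Add (10) for blocks $m-1$ and $m$ at $z=X_{m-2}$, and substitute $\Phi_{m-1}\ge\Phi_m+a(\gamma_m-\kappa_m)$. This gives
$$\|d\|^2-2(a+a')\langle g,d\rangle+(a+a')^2\|g\|^2\le Ca^2\omega_m.$$
The left side equals $\|a'\zeta'+a\zeta\|^2$. Therefore $\|\zeta\|^2\le C\omega_m$.

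Now use (10) for block $m$ alone, again at $z=X_{m-2}$:
$$\|a'v_{m-1}+a\zeta\|^2=\|d-ag\|^2\le\|a'v_{m-1}\|^2+Ca^2\omega_m.$$
Thus $\langle v_{m-1},\zeta\rangle\le C\omega_m$, and
$$\langle g,\zeta\rangle=\langle v_{m-1},\zeta\rangle-\langle\zeta',\zeta\rangle\le C\omega_m.$$
Expanding $\|v_m\|^2=\|g+\zeta\|^2$ proves (14).

**Step 3: Comparison of trajectories.** Let $x(t)$ interpolate the points $X_m$ linearly at the times $t_m$. Let $y(t)$ interpolate the points $y_j$ at integer times.

Fix $m\ge3$ and $t\in[t_{m-1},t_m]$. For deterministic $z$, (10) and (14) imply
$$\langle v_m,z-X_m\rangle\le\Phi(z)-\Phi_m+Ca_m\omega_m.$$
Convexity gives $\Phi(x(t))\le\Phi_m+(t_m-t)\langle g_{m-1},v_m\rangle$. By (11),
$$\langle g_{m-1}-v_m,v_m\rangle\le\tfrac12(\gamma_{m-1}-\|v_m\|^2)\le\tfrac12\delta_m.$$
These three inequalities yield
$$\langle v_m,z-x(t)\rangle\le\Phi(z)-\Phi(x(t))+Ca_m\omega_m.\tag{15}$$
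Since $q_j\in\partial\Phi(y_j)$, the same computation gives, for $j\ge2$, $t\in[j-1,j]$ and every $z$,
$$\langle q_j,z-y(t)\rangle\le\Phi(z)-\Phi(y(t))+\tfrac12\big(\|q_{j-1}\|^2-\|q_j\|^2\big).\tag{16}$$

Take $z=y(t)$ in (15) and $z=x(t)$ in (16). The left sides sum to $\frac{d}{dt}\frac12\|x(t)-y(t)\|^2$, and the values of $\Phi$ cancel. Unit steps are nonexpansive, so $\|X_n-y_n\|^2\le n\sigma^2\le K$. Integrating from $n$ to $t_B$ gives
$$\|X_B-y(t_B)\|^2\le CK+\frac{D^2}{n^2}+C\sum_{m\ge n}a_m^2\delta_m.$$
By (9), summation by parts and (13),
$$\sum_{m\ge n}a_m^2\delta_m\le\frac C{n^2}\sum_{m\ge2}t_{m-1}^2\delta_m\le\frac C{n^2}\sum_m(t_m^2-t_{m-1}^2)\gamma_m+CK\le\frac C{n^2}\|X_B-w\|^2+CK.$$

Finally, $\bar\tau-t_B\le\rho t_B/n$ and $\|q_j\|\le D/j$ imply $\|y(t_B)-y_{\bar\tau}\|\le\rho D/n$. Writing $E=\|X_B-y_{\bar\tau}\|$, we conclude that
$$E^2\le\frac{C(D^2+E^2)}{n^2}+CK.$$
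For $n_0$ large enough, the term $E^2$ on the right is absorbed. Since $\|x_\tau-X_B\|^2\le\sigma^2\le K$, this proves (5). ∎

## Appendix C: Proof of Lemma 2

For a finite convex function $\Psi$, the Moreau envelope $f(x)=\min_z\{\Psi(z)+\frac12\|x-z\|^2\}$ is convex and $1$-smooth. It satisfies
$$\nabla f(x)=g\iff g\in\partial\Psi(x-g).\tag{17}$$
We build $\Psi$ from planar components.

**Step 1: One component.** Let $o=(\delta,\delta)$ and $u(\theta)=(\cos\theta,\sin\theta)$. Consider the arc $o+u(\theta)$ for
$$\theta_0=-\frac\pi2-\arcsin(\delta-\mu)\ \le\ \theta\ \le\ \theta_1=-\arcsin\delta.$$
Its endpoints are $g^{\rm out}=(\mu,-q)$, where $1-2\delta\le q\le1$, and $g^{\rm in}=(\delta+\cos\theta_1,0)$. On the arc, the first coordinate lies in $[\mu,1+\delta]$ and the second lies in $[-1,0]$.

Let $\mathcal C$ be the convex hull of the arc and the origin, and let $\psi(x)=\max_{g\in\mathcal C}\langle g,x\rangle$. Then $\psi\ge0$, and
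$$\psi(X,Y)=0\quad\text{whenever }X\le0\text{ and }Y\ge\mu X.\tag{18}$$

*Claim.* For any finite list of nonnegative steps with sum $s$, there is a trajectory using these steps, with gradients $g$ on the arc, such that:

1. At every point $x$, including the last, $g\in\partial\psi(x-g)$.
2. At the last point, $x=g=g^{\rm out}$.
3. The first point is $(X_0,-Y_0)$ with $0<X_0\le\mu+(1+\delta)s$ and $0<Y_0\le e^{3/\delta}$.
4. Every $x-g$ has first coordinate at least $-2$ and second coordinate at most $0$.

We construct the trajectory backward from $g^{\rm out}=o+u(\theta_0)$. Suppose that the current point is $x'=o+R'u(\theta')$ with $R'\ge1$ and $\theta'\in[\theta_0,\theta_1]$. Let $h$ be the preceding step. The vector $z(h)=R'u(\theta')+ho$ is nonzero, and its polar angle $\theta(h)$ increases continuously from $\theta'$ toward $\pi/4$.

If $\theta(h)\le\theta_1$, set $g=o+u(\theta(h))$ and
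$$x=x'+hg=o+Ru(\theta(h)),\qquad R=\|z(h)\|+h\in[R',R'+\sqrt2h].$$
Then $x-g=(R-1)u(\theta(h))$. Since $\mathcal C$ lies in the unit disk centered at $o$, we have $g\in\partial\psi(x-g)$.

Otherwise, choose $h^*<h$ with $\theta(h^*)=\theta_1$. Set $g=g^{\rm in}$ and $x=x'+hg$, so that
$$x-g=\big(\|z(h^*)\|+h^*-1\big)u(\theta_1)+(h-h^*)g^{\rm in}.$$
Both coefficients are nonnegative. The point $g^{\rm in}$ maximizes over $\mathcal C$ both the inner product with $u(\theta_1)$ and the first coordinate. Hence $g\in\partial\psi(x-g)$. We use $g^{\rm in}$ at all earlier points as well, which only adds further nonnegative multiples of $g^{\rm in}$ to $x-g$.

It remains to bound $R$ in the first case. Let $\varphi=\pi/4-\theta$, which stays in $[\pi/4,5\pi/6]$. Adding $ho$ increases the component along $o$ by $\sqrt2\delta h$. It leaves the perpendicular component unchanged, and that component is at most $R'$. So $\cot\varphi$ increases by at least
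$$\sqrt2\delta h/R'\ge\delta\ln(R/R').$$
The total increase of $\cot\varphi$ is less than $3$, and therefore $R\le e^{3/\delta}$.

Steps with gradient $g^{\rm in}$ do not change the second coordinate, which gives the bound on $Y_0$. The other bounds follow from the coordinate ranges of the arc and the two formulas for $x-g$. This proves the claim.

**Step 2: The chain.** For $i=2,\dots,k$, apply the claim to the steps strictly between $H_{i-1}$ and $H_i$. Denote its first point by $(X_{0,i},-Y_{0,i})$. Define
$$\Theta_i=\mu(H_i-1)+\frac{e^{3/\delta}}\mu,\qquad \alpha_1=H_1-1,\qquad \gamma_i=\frac{\alpha_{i-1}}{X_{0,i}+\Theta_i},\qquad \alpha_i=q(H_i-1)\gamma_i.$$
On $\mathbb R^k$, let $f$ be the Moreau envelope of
$$\Psi(z)=(-z_1)_++\sum_{i=2}^k\gamma_i^2\,\psi\Big(\frac{z_{i-1}}{\gamma_i}-\Theta_i,\ \frac{z_i}{\gamma_i}\Big).$$
Call the two arguments of $\psi$ the local coordinates of component $i$. Every summand is nonnegative, so it has the subgradient zero wherever it vanishes.

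Let $t$ be the sum of the steps before $H_1$. Start from $z_1=-(t+1)$ and $z_i=-\gamma_iY_{0,i}$ for $i\ge2$. By (18), component $i$ vanishes in each of two situations:

- **Waiting:** $z_{i-1}\le0$ and $z_i$ has its initial value.
- **Finished:** its first local coordinate is $-\mu(H_i-1)$ and $z_i\ge0$.

Up to and including the step $H_1$, (17) holds with gradient $(-1,0,\dots,0)$, because all other components are waiting at $x-g$. That step ends at $z_1=\alpha_1$.

Suppose that step $H_{i-1}$ has just produced $z_{i-1}=\alpha_{i-1}$. The local coordinates of component $i$ are then $(X_{0,i},-Y_{0,i})$. We verify that the run follows the trajectory of the claim, scaled by $\gamma_i$.

By item 4 and $\Theta_i\ge2$, the corresponding points $x-g$ have $z_{i-1}\ge0$ and $z_i\le0$. All other coordinates stay fixed, and those with index below $i-1$ are positive. Hence the earlier components are finished, the later ones are waiting, and $(-z_1)_+$ vanishes. By item 1 and (17), the prescribed gradients are the true gradients of $f$.

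The step $H_i$ moves the local coordinates to $(1-H_i)g^{\rm out}$. Thus $z_i=\alpha_i$ and $z_{i-1}=\gamma_ie^{3/\delta}/\mu>0$, and component $i$ is finished. After $H_k$, every summand vanishes, so the run stays at a point with $z_k=\alpha_k$.

The reference run has rate at most one. It moves only $z_1$, at speed at most one, and never makes $z_1$ positive. Its displacement is at most $T$, and its $k$-th coordinate is nonpositive. Consistency therefore forces $\alpha_k\le\varepsilon T$. Inserting the bound on $X_{0,i}$ gives (6). ∎

## Appendix D: Proof of Lemma 3

We first show that
$$t^p+(1-t)^p+t^p(1-t)^p\le1,\qquad 0\le t\le1.\tag{19}$$
The function $\ln(1+t^p)+\ln(1+(1-t)^p)$ is symmetric about $1/2$ and equals $\ln2$ at $0$ and $1/2$. On $(0,1/2)$, its derivative has the sign of
$$(1-t)^{1-p}-t^{1-p}+1-2t.$$
This expression is concave there, tends to $-\infty$ at $0$, and vanishes at $1/2$. So it can change sign only from negative to positive. The maximum on $[0,1/2]$ is therefore attained at an endpoint, which proves (19).

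Put $p'=p+\log_2\lambda$. Since $\lambda(t(1-t))^{\log_2\lambda}\le1$, (19) implies
$$t^{p'}+(1-t)^{p'}+\lambda t^{p'}(1-t)^{p'}\le1.\tag{20}$$

We now argue by induction on $N$, the case $N=1$ being trivial. The function $W(b)=\min_{\mathcal S}\Pi(\mathcal S)$ is continuous on $[0,\infty)^{N-1}$. The choice $\mathcal S=\{i:b_i\ge1\}$ shows that it tends to zero at infinity. Fix a maximizer $b$, and call a set *tight* if it attains $W=W(b)$.

At any maximizer, no index belongs to all tight sets, since slightly decreasing that separator would increase $W$. Also, some nonempty set is tight, since otherwise slightly increasing $b_1$ would increase $W$.

Adding an index $i$ to a set multiplies $\Pi$ by
$$\frac{\lambda XY}{b_i(X+Y+b_i)},$$
where $X$ and $Y$ are the lengths of the two new pieces. This factor is strictly increasing in $X$ and $Y$, and these lengths can only shrink as the set grows. For sets of finite cost it follows that
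$$\Pi(\mathcal S\cup\mathcal S')\,\Pi(\mathcal S\cap\mathcal S')\le\Pi(\mathcal S)\,\Pi(\mathcal S'),$$
with strict inequality when the two sets are disjoint and nonempty.

Tight sets are therefore closed under intersection, so $\emptyset$ is tight. Moreover, the intersection $\mathcal S_0$ of all nonempty tight sets is nonempty and tight.

Suppose that $\mathcal S_0$ contains two indices $i,j$ with $b_i\ge b_j$. Multiply $b_i$ by a factor slightly above one and divide $b_j$ by the same factor. This preserves the cost of every nonempty tight set and strictly increases $\Pi(\emptyset)$. We obtain a maximizer at which every tight set contains $i$, a contradiction.

Hence $\mathcal S_0=\{i\}$, and
$$W=X+Y+b_i=\lambda XY/b_i,$$
where $X$ and $Y$ are the lengths on the two sides of separator $i$. Since $\{i\}$ is tight, the empty set is optimal within each side. The induction hypothesis gives $X\le i^{p'}$ and $Y\le(N-i)^{p'}$. Eliminating $b_i$ gives
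$$1=\frac XW+\frac YW+\frac{\lambda XY}{W^2}.$$
If $W>N^{p'}$, this contradicts (20) at $t=i/N$. ∎

## Appendix E: Proof of Theorem 2

Let $c_*=e^{60}$ and $a=\max\{c_*,\,1.01\,\varepsilon T\}$. Define
$$Q(\beta)=|\{j:h_j\ge\beta\}|,\qquad V(c)=\sum_j\min\{h_j,c\}=\int_0^cQ(\beta)\,d\beta.$$
Lemma 2 with $k=1$ gives $h_j\le1+\varepsilon T\le a$ for every $j$. Consistency on a linear loss then gives
$$V(a)=\sum_jh_j\ge(1-\varepsilon)T\ge\tfrac34T.\tag{21}$$

**Step 1: Counting long steps.** Fix $c\ge c_*$ and $c\le\beta\le\min\{a,c^{3/2}\}$. We show that
$$Q(\beta)\le1+\ln\frac a\beta+C\,\frac{V(c)}c\Big(\frac c\beta\Big)^{1/p}.\tag{22}$$

Choose
$$\delta=6/\ln c,\qquad \mu=c^{-1/2},\qquad \lambda=1+6\delta,\qquad p'=p+\log_2\lambda.$$
Then $\mu\le\delta\le1/10$ and $e^{3/\delta}/\mu=c$. Each factor of the product in (6) increases with $H_i$. For $H_i\ge c$, it is therefore at least
$$\frac{\min\{H_i,c^{3/2}\}}{\lambda(s_i+2c)}.\tag{23}$$
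Here we used $(1-2\delta)(1-1/c)/(1+\delta)\ge1/\lambda$.

We may assume that $Q=Q(\beta)\ge2$. Consider the entries between two consecutive steps of size at least $\beta$. The entries in $[c,\beta)$ split the smaller entries into runs, which may be empty.

Represent a run of sum $z$ by $\lceil z/c\rceil+2$ unit cells joined by separators of length zero. Represent an entry $h\in[c,\beta)$ by a separator of length $h/c$. Let $N_l$ be the number of cells in the $l$-th such interval. Every run is followed by an entry of size at least $c$, so
$$N:=\sum_{l=1}^{Q-1}N_l\le3V(c)/c.$$

In each interval, select the separators given by Lemma 3. Also select all steps of size at least $\beta$. Each resulting piece contains a whole run, so its length is at least $(s_i+2c)/c$. By (23), the factors of (6) that belong to interval $l$, including its closing step, have product at least $\beta/(\lambda cN_l^{p'})$. The inequality of arithmetic and geometric means now gives
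$$(\beta-1)\left[\frac{\beta}{\lambda c}\Big(\frac{Q-1}{N}\Big)^{p'}\right]^{Q-1}\le\varepsilon T.$$

If the bracket is at least $e$, then $\beta e^{Q-1}\le a$, so $Q\le1+\ln(a/\beta)$. Otherwise $Q-1\le N(e\lambda c/\beta)^{1/p'}$. We have $1/p-1/p'\le54/\ln c$ and $\beta/c\le\sqrt c$. Replacing $p'$ by $p$ therefore costs only an absolute constant, which proves (22).

**Step 2: Summing over scales.** For $c_*\le c\le c'\le\min\{a,c^{3/2}\}$, integrating (22) gives
$$V(c')\le C_1(c'/c)^\vartheta V(c)+c'\big(2+\ln(a/c')\big),\tag{24}$$
where $C_1\ge1$ is absolute.

Let $c_j=a^{(2/3)^j}$, and let $J$ be the first index with $c_J<c_*^{3/2}$. Then $J\le C\ln\ln a$ and $V(c_J)\le c_*^{3/2}\tau$. Applying (24) to $(c,c')=(c_{j+1},c_j)$ for $j<J$ yields
$$V(a)\le C_1^Jc_*^{3/2}\,\tau a^\vartheta+2a+\sum_{j=1}^{J-1}C_1^j\,a^\vartheta c_j^{1/p}(2+\ln a).$$

For $j\ge1$ we have $c_j\le a^{2/3}$. The last sum is thus at most $Ca^{1-1/(3p)}\ln^Ca\le a/2+C$. Also, $\varepsilon\le1/4$ gives $2.5a\le0.64\,T+C$. Combining these bounds with (21) and $\tau\ge1$, we obtain
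$$T\le C\tau a^\vartheta\ln^Ca.$$
Since $a\le C(1+\varepsilon T)$, the theorem follows. ∎

## Appendix F: Proofs of Corollary 2 and Theorem 4

Normalize $\eta=L=1$ and start at $0\in\mathbb R$.

**Corollary 2.** The claim is trivial for $\bar\tau<4$, so let $\bar\tau\ge4$. For $0<\theta\le\bar\tau$, consider the convex loss with
$$f_\theta'(x)=-\min\{1,(\theta-x)_+\}.$$
Its reference run ends exactly at $\theta$.

Suppose that some $h_j\ge1$ has $h_1+\dots+h_j\le\bar\tau$, and take $\theta$ to be this partial sum. The schedule also ends exactly at $\theta$, so $|\omega-1|\le\varepsilon$. On every loss, the unscaled schedule then has relative error at most $2\varepsilon/(1-\varepsilon)\le9\varepsilon/4$. Hence $\tau\ge\tau^*(9\varepsilon/4)$.

Otherwise, let $t$ be the largest partial sum not exceeding $\bar\tau$. All steps contributing to it are below one, so $\tau\ge t$. If $t<\bar\tau/4$, the thresholds $\theta=t+1\le\bar\tau/2$ and $\theta=\bar\tau$ produce the same upload. That upload must be at most $(1+\varepsilon)\bar\tau/2$ and at least $(1-\varepsilon)\bar\tau$, which is impossible. Thus $\tau\ge\bar\tau/4$. ∎

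**Theorem 4.** A linear loss gives $\sum_jh_j\ge(1-\varepsilon)\bar\tau$. If every step is below two, the conclusion follows.

Otherwise, let $t$ be the sum of the steps before the first step of size at least two. Take
$$f'(x)=-\min\{1,|x-t-1|\},$$
which is bounded and $1$-Lipschitz. The schedule jumps over the interval $(t,t+2)$ and ends at $\sum_jh_j$. The reference run never passes $t+1$. Therefore (2) gives
$$(1-\varepsilon)\bar\tau\le(1+\varepsilon)(t+1).$$
Since $\tau\ge t/2+1$, the conclusion follows. ∎

## References

[1] B. Xiao, J. Zhang, W. Ni, and X. Wang, "FLARE: A new federated learning framework with adjustable learning rates over resource-constrained wireless networks," arXiv:2404.14811, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," in *Proc. MLSys*, 2020.

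[4] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "A novel framework for the analysis and design of heterogeneous federated learning," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[5] A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani, "Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients," in *Proc. NeurIPS*, 2021.

[6] V. Alexiades, G. Amiez, and P.-A. Gremaud, "Super-time-stepping acceleration of explicit schemes for parabolic problems," *Commun. Numer. Methods Eng.*, vol. 12, 1996.

[7] S. Grewenig, J. Weickert, and A. Bruhn, "From box filtering to fast explicit diffusion," in *Proc. DAGM*, 2010.

[8] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[9] B. Grimmer, K. Shu, and A. L. Wang, "Composing optimized stepsize schedules for gradient descent," arXiv:2410.16249, 2024.

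[10] Z. Zhang and R. Jiang, "Accelerated gradient descent by concatenation of stepsize schedules," arXiv:2410.12395, 2024.

[11] Z. Zhang, J. D. Lee, S. S. Du, and Y. Chen, "Anytime acceleration of gradient descent," in *Proc. COLT*, 2025.

[12] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[13] M. Jung, H. Cho, and C. Yun, "Stronger lower bounds for (non-)anytime acceleration of gradient descent," arXiv:2609.04032, 2026.

[14] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152, 2026.

[15] K. Liu and Y. Ye, "Silver rate is (almost) optimal for gradient descent: The strongly convex case," arXiv:2609.26873, 2026.

[16] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[17] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Commun. Pure Appl. Math.*, vol. 53, 2000.
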